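\documentclass[final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\R}{\mathbb{R}}

\title{A Converse to the Stationary Phase Approximation in Gradient Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power spectrum of $\exp(iS/\tau)$ converges weakly, as $\tau\to0$, to the distribution of the gradient of $S$. When $S$ is smooth, nondegenerate and has no repeated gradient, the stationary phase approximation gives convergence in norm. We prove a converse. Let $S$ be any measurable function on an interval whose power spectra converge to a Riemann integrable probability density $P$, with total variation error and integrated squared error both integrable against $d\tau/\tau$. Then $S$ has an approximate derivative $S'$ almost everywhere, $S'$ is essentially one-to-one, $S'$ is itself approximately differentiable almost everywhere, and $|S''|\,P(S')=1$. The integrability condition is sharp. If $S'$ is H\"older continuous, mean square convergence at any rate forces injectivity and an averaged form of the same equation. In every dimension we prove a converse to the Circle Theorem for distance transforms. We also show that the conclusion about the second derivative fails in dimension two. The proof compares two counts of the parallelograms inscribed in the graph of $S$.
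\end{abstract}

\section{Introduction}

Histograms of gradients are a standard descriptor of images and shapes \cite{Dalal}. Gurumoorthy and Rangarajan \cite{GR} proposed to compute them without differentiating. One places the function $S$ in the phase of
\[
\phi=\exp\left(\frac{iS}{\tau}\right),
\]
called its \emph{complex wave representation} (CWR), and reads the histogram from the power spectrum of $\phi$ at a small value of $\tau$. For the distance transform of a finite planar set, they showed that the spectrum concentrates on the unit circle and that its mass in each sector converges to the correct value. They conjectured a similar result for arbitrary differentiable functions. Smooth functions in all dimensions were treated in \cite{GRC}.

In one dimension the principle is much older. It is Woodward's theorem on frequency modulation \cite{Woodward,Blachman}, and it underlies the design of radar pulses with a prescribed spectrum \cite{Fowle}.

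The principle has a weak and a strong reading. In the weak reading, the spectrum is integrated over a bin before $\tau$ tends to zero. This needs only a first derivative, as is well known from the theory of Wigner measures \cite{LP}. In the strong reading, the spectrum itself is close to the density, so that each frequency is a bin. The strong reading comes from the stationary phase approximation, which needs a second derivative. It also needs distinct points to have distinct gradients, because otherwise their contributions interfere \cite{GR,GRC}.

These could be limitations of the method rather than of the estimator. For a rough phase there is no asymptotic formula, and contributions from many places might conceivably add up to the right modulus. We therefore reverse the question. We assume that the power spectrum converges, and ask what $S$ must be.

\section{Main Contribution}

Let $S$ be a real measurable function on $\Omega=[0,1]^d$. Put
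\begin{equation}\label{eq:F}
F_\tau(\xi)=\frac1{(2\pi\tau)^{d/2}}\int_\Omega e^{i(S(x)-\xi\cdot x)/\tau}\,dx,\qquad P_\tau=|F_\tau|^2 .
\end{equation}
By Plancherel's theorem, $P_\tau$ is a probability density. We measure its distance from a probability density $P$ by
\begin{equation}\label{eq:e}
e(\tau)=\|P_\tau-P\|_1+\|P_\tau-P\|_2^2 .
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns $d=1$ and Riemann integrable $P$. It states that the condition
\begin{equation}\label{eq:dini}
\int_0^1e(\tau)\,\frac{d\tau}{\tau}<\infty
\end{equation}
forces $S$ to have two successive approximate derivatives almost everywhere, forces $S'$ to be essentially one-to-one, and forces the stationary phase relation
\begin{equation}\label{eq:MA}
P(S'(x))=\frac1{|S''(x)|}.
\end{equation}
Not even continuity of $S$ is assumed. Any power of $\tau$ satisfies \eqref{eq:dini}, and so does $(\log(2/\tau))^{-1-\epsilon}$.

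Three further theorems complete the picture. Theorem~\ref{thm:circle} recovers the first derivative in every dimension. Theorem~\ref{thm:sharp} shows that no weaker rate than \eqref{eq:dini} will do. Theorem~\ref{thm:holder} dispenses with the rate when $S'$ is H\"older continuous, and gives an explicit lower bound on the error for rough gradients. We know of no earlier result that derives a second derivative from the convergence of these spectra.

\subsection{Motivation from finite fields}

Let $q$ be an odd prime and $f:\mathbb F_q\to\mathbb F_q$. The functions $\exp(2\pi i\lambda f/q)$, $\lambda\ne0$, all have flat power spectra exactly when every map $x\mapsto f(x+h)-f(x)$, $h\neq0$, is a bijection. Such $f$ are called planar. Gluck \cite{Gluck}, Hiramine \cite{Hiramine}, and R\'onyai and Sz\H{o}nyi \cite{RS} proved that planar functions on $\mathbb F_q$ are quadratic. Theorem~\ref{thm:main} is a real analogue, with a general density and with errors allowed.

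Their algebraic arguments are not available here. We instead count differences, in the spirit of the Erd\H{o}s--Tur\'an bound for Sidon sets \cite{ET}. In two variables the finite field rigidity is lost, because of the Maiorana--McFarland functions \cite{McF}. Proposition~\ref{prop:2d} uses a real version of these.

\section{The Gradient Density Function of a Measurable Phase}\label{sec:density}

The power spectrum does not see null sets, so derivatives must be understood in the approximate sense. A function $G$ has approximate limit $c$ at $x$ if, for every $\epsilon>0$, the set where $|G-c|>\epsilon$ has Lebesgue density zero at $x$. Approximate derivatives are defined with this limit. We use three classical facts about measurable functions \cite[3.1.4, 3.1.8, 3.1.16]{Federer}.
\begin{itemize}
\item[(F1)] Suppose that, for almost every $x$, the quotient $|G(y)-G(x)|/|y-x|$ is bounded outside a set of density zero at $x$. Then $G$ is approximately differentiable almost everywhere.
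\item[(F2)] If the approximate partial derivatives of $G$ exist almost everywhere, then $G$ is approximately differentiable almost everywhere.
\item[(F3)] In that case $G$ agrees with a $C^1$ function outside a set of arbitrarily small measure.
\end{itemize}
By (F3), the difference quotients of such a function converge in measure to its approximate derivatives. We often use the observation that a set of increments $h$ with finite measure for $dh/|h|$ has density zero at $0$.

If $S$ is approximately differentiable almost everywhere, its \emph{gradient distribution} is the image of Lebesgue measure on $\Omega$ under $\nabla S$. The density of this measure, when it exists, is the gradient density.

Now let $d=1$. For any measurable $S$ and $0<h<1$, define
\[
T_h(x)=\frac{S(x+h)-S(x)}h,\qquad 0\le x\le1-h .
\]
Let $H_h$ be the image of Lebesgue measure on $[0,1-h]$ under $T_h$, and put $H_h=0$ for $h\ge1$. This is the histogram obtained by finite differences. We identify an absolutely continuous measure with its density. When $S$ has an approximate derivative $T$ almost everywhere, we put
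\[
g_h(x)=\frac{h}{|T(x+h)-T(x)|}.
\]

\begin{lemma}\label{lem:area}
Suppose that $T$ exists almost everywhere and that $H_h$ is absolutely continuous. After a null set of points is discarded, the image under $T_h$ of Lebesgue measure on any interval $J$ has density
\[
\xi\longmapsto\sum_{y\in J:\ T_h(y)=\xi}g_h(y).
\]
In particular, $g_h(x)\le H_h(T_h(x))$ for almost every $x$.
\end{lemma}
\begin{proof}
By (F3), almost all of $[0,1-h]$ splits into countably many sets on each of which $T_h$ agrees with a $C^1$ function whose derivative has modulus $1/g_h$. The set where this derivative vanishes has a null image. It is therefore null, since $H_h$ is absolutely continuous. Apply the area formula on the remaining sets.
\end{proof}

\section{Properties of the Fourier Transform of the CWR}

We write $\widehat\mu(k)=\int e^{ik\cdot\xi}\,d\mu(\xi)$. The transform of a power spectrum is an autocorrelation:
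\begin{equation}\label{eq:auto}
\widehat{P_\tau}(k)=\int_{\Omega\cap(\Omega-\tau k)}e^{i(S(x+\tau k)-S(x))/\tau}\,dx .
\end{equation}
For $d=1$ this says that
\begin{equation}\label{eq:key}
\widehat{P_\tau}(k)=\widehat{H_h}(k)\qquad\mbox{when } h=\tau|k| .
\end{equation}
The substitution $h=\tau|k|$ takes $d\tau/\tau$ to $dh/h$. This is why that measure appears in our hypotheses.

\begin{theorem}[Converse Circle Theorem]\label{thm:circle}
Let $d\ge1$ and let $S$ be measurable. Suppose that, for some $R>0$,
\begin{equation}\label{eq:tail}
\int_0^1\int_{|\xi|>R}P_\tau(\xi)\,d\xi\,\frac{d\tau}\tau<\infty .
\end{equation}
Then $S$ is approximately differentiable almost everywhere, and $P_\tau$ converges weakly to its gradient distribution. If the integral is finite with $|\xi|>R$ replaced by $\big||\xi|-1\big|>\delta$, for every $\delta>0$, then $|\nabla S|=1$ almost everywhere.
\end{theorem}

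\subsection{An Intuitive Examination of Theorem~\ref{thm:circle}}

By \eqref{eq:key}, the spectra and the finite difference histograms contain the same Fourier coefficients, arranged differently. Summed over all scales, they give any range of slopes the same mass, up to a bounded error. Thus \eqref{eq:tail} says that the graph of $S$ has few steep chords, and this produces a tangent. Related comparisons of Fourier energy in a cone with chords in a cone appear in the work of Martikainen and Orponen \cite{MO} and of Chang and Tolsa \cite{CT}.

\subsection{Proof of Theorem~\ref{thm:circle}}

\begin{proof}
Fix a coordinate $j$, and define $T_h$ and $H_h$ by differences in that direction. By \eqref{eq:auto}, relation \eqref{eq:key} holds for the $j$th marginal of $P_\tau$. Choose an even smooth function $0\le\varphi\le1$, equal to $1$ on $[-R,R]$ and supported in $[-2R,2R]$. Then
\[
\int\varphi(\xi_j)P_\tau(\xi)\,d\xi=\frac1{2\pi}\int\widehat\varphi(k)\,\widehat{H_{\tau|k|}}(k)\,dk .
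\]
Integrate over $r\le\tau\le1$ against $d\tau/\tau$. The substitution $h=\tau|k|$ moves each endpoint by a logarithmic distance $\big|\log|k|\big|$. Since $|\widehat{H_h}|\le1$, we obtain
\[
\int_r^1\Big(1-\int\varphi\,dH_h\Big)\frac{dh}h
\le\int_r^1\int_{|\xi|>R}P_\tau\,d\xi\,\frac{d\tau}\tau+\frac1\pi\int|\widehat\varphi(k)|\,\big|\log|k|\big|\,dk .
\]
Hence the set of $(x,h)$ with $|T_h(x)|>2R$ has finite measure for $dx\,dh/h$. Apply Fubini's theorem with either endpoint of the chord held fixed. For almost every $x$, the difference quotients at $x$ in the $j$th direction are bounded by $2R$ outside a set of increments of density zero. Now (F1), applied on lines, and (F2) give approximate differentiability.

The integrand in \eqref{eq:auto} then tends in measure to $e^{ik\cdot\nabla S(x)}$. Weak convergence follows from L\'evy's continuity theorem. Under the last hypothesis, the $P_\tau$-mass of the open set $\big||\xi|-1\big|>\delta$ has lower limit zero, so the weak limit gives this set no mass.
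\end{proof}

\section{Convergent Spectra Come from Single Stationary Points}

In this section $d=1$. We write
\[
\Delta_h\Delta_{h'}S(x)=S(x+h+h')-S(x+h)-S(x+h')+S(x).
\]
A Riemann integrable density is one that is bounded, has bounded support, and is continuous almost everywhere.

\begin{theorem}\label{thm:main}
Let $S:[0,1]\to\R$ be measurable and let $P$ be a Riemann integrable probability density. Suppose that \eqref{eq:dini} holds. Then:
\begin{itemize}
\item[{\rm(i)}] $S$ has an approximate derivative $T$ almost everywhere, and $P$ is its density;
\item[{\rm(ii)}] $T$ is one-to-one on a set of full measure;
\item[{\rm(iii)}] $T$ has an approximate derivative almost everywhere, and $|T'(x)|\,P(T(x))=1$;
\item[{\rm(iv)}] as $r\to0$, in measure with respect to $(x,u,v)\in[0,1]^3$,
\[
\frac{|\Delta_{ru}\Delta_{rv}S(x)|}{r^2uv}\longrightarrow\frac1{P(T(x))}.
\]
\end{itemize}
\end{theorem}

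Statement (iv) needs its own proof. An approximate derivative ignores sparse jumps of $S$, and such jumps could dominate the second differences.

\subsection{An Intuitive Examination of Theorem~\ref{thm:main}}

The quantity $\|H_h\|_2^2$ counts pairs of chords of the graph that have the same width $h$ and the same slope. In other words, it counts inscribed parallelograms. The hypothesis fixes this count: over the widths $r<h<1$, it is $\|P\|_2^2\log(1/r)+O(1)$.

Some parallelograms are always present, namely the degenerate ones in which a chord is paired with itself. A degenerate parallelogram has two infinitesimal sides, so its weight is large when the tangents at the two ends of the chord are nearly parallel. The frequency of nearly parallel tangents is determined by $P$. It turns out that the degenerate parallelograms alone contribute $\|P\|_2^2\log(1/r)-O(1)$.

Only a finite total is left for all the others. Consequently a typical short chord is the only one with its width and slope. The histogram $H_h$ then equals $1/|T_h'|$ there, which becomes \eqref{eq:MA} in the limit.

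\subsection{Proof of Theorem~\ref{thm:main}}

Two lemmas used below are proved in the appendices. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\caption{Symbols used in the proof}\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline\hline
$m$, $M$, $p(x)$ & $\|P\|_2^2$, $\|P\|_\infty$ and $P(T(x))$.\\
\hline
$\Lambda$, $\Lambda_s$ & $\Lambda(t)=(1-|t|)_+$ and $\Lambda_s(t)=s^{-1}\Lambda(t/s)$. Note that $0\le\widehat\Lambda\le1$.\\
\hline
$\Near(G;r,s)$ & $\iint_{|x-y|\le r}\Lambda_s(G(x)-G(y))\,dx\,dy$, over the domain of $G$.\\
\hline
$\Far(G;r,s)$ & The same integral over $|x-y|>r$.\\
\hline
$\mathcal N$ & Total weight of the nondegenerate parallelograms; see \eqref{eq:N}.\\
\hline
\end{tabular}
\end{table}

Since $P$ has bounded support, \eqref{eq:dini} implies \eqref{eq:tail}. Also $e(\tau)\to0$ along a sequence, so the weak limit in Theorem~\ref{thm:circle} is $P$. This proves (i). It follows that, for almost every $x$, we have $p(x)>0$ and $P$ is continuous at $T(x)$.

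\subsection*{Passing from spectra to histograms}

\begin{lemma}\label{lem:transfer}
Under \eqref{eq:dini}, $H_h\in L^2$ for almost every $h$, and
\begin{gather}
\int_0^1\|H_h-P\|_2^2\,\frac{dh}h<\infty,\qquad
\int_0^1\big(m-\langle P,P*\Lambda_s\rangle\big)\frac{ds}s<\infty,\label{eq:ta}\\
\int_r^1\|H_h\|_2^2\,\frac{dh}h\le m\log\frac1r+C\qquad(0<r<1).\label{eq:tb}
\end{gather}
Moreover, as $t\to0$, uniformly in $\delta>0$,
\begin{equation}\label{eq:tc}
\int_0^\infty\Lambda(h/t)\Big(\langle H_h,H_h*\Lambda_{\delta/h}\rangle-\langle P,P*\Lambda_{\delta/h}\rangle\Big)\frac{dh}h\longrightarrow0 .
\end{equation}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:transfer}.

\subsection*{Counting the degenerate parallelograms}

A direct integration gives
\begin{equation}\label{eq:kernel}
\int_0^\infty\Lambda_s(t)\,\frac{ds}s=\frac1{2|t|}.
\end{equation}
Therefore
\begin{equation}\label{eq:diag}
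\int_r^1\!\int g_h(x)\,dx\,\frac{dh}h=\iint_{y-x>r}\frac{dx\,dy}{|T(y)-T(x)|}=\int_0^\infty\Far(T;r,s)\,\frac{ds}s .
\end{equation}
We have $\Near(T;r,s)+\Far(T;r,s)=\langle P,P*\Lambda_s\rangle$ and $\Near(T;r,s)\le2r/s$. Keeping only $r\le s\le1$ and using \eqref{eq:ta}, we get
\begin{equation}\label{eq:lower}
\int_r^1\!\int g_h(x)\,dx\,\frac{dh}h\ge\int_r^1\Big(\langle P,P*\Lambda_s\rangle-\frac{2r}s\Big)\frac{ds}s\ge m\log\frac1r-C .
\end{equation}
On the other hand, $\|H_h\|_2^2=\int H_h(T_h(x))\,dx$. Subtract \eqref{eq:lower} from \eqref{eq:tb}. The logarithms cancel, and the integrand is nonnegative by Lemma~\ref{lem:area}. Letting $r\to0$ gives
\begin{equation}\label{eq:N}
\mathcal N:=\int_0^1\!\int\big(H_h(T_h(x))-g_h(x)\big)\,dx\,\frac{dh}h<\infty .
\end{equation}

\subsection*{No gradient is repeated}

Let $I_1,I_2$ be disjoint closed subintervals of $[0,1]$. Let $P_j\le P$ be the density of the image under $T$ of Lebesgue measure on $I_j$. The quantity \eqref{eq:diag} is finite for every $r>0$, by Lemma~\ref{lem:area} and \eqref{eq:tb}. Taking $r$ smaller than the distance between the intervals gives
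\[
\int_0^\infty\langle P_1,P_2*\Lambda_s\rangle\,\frac{ds}s<\infty .
\]
The integrand tends to $\langle P_1,P_2\rangle$ as $s\to0$. Hence $P_1P_2=0$ almost everywhere.

For almost every $x\in I_1$ we therefore have $P_1(T(x))>0=P_2(T(x))$, and the reverse holds on $I_2$. After a null set is removed, $T(I_1)$ and $T(I_2)$ are disjoint. Doing this for all pairs of intervals with rational endpoints proves (ii).

\subsection*{The second derivative}

Fix $\epsilon>0$. Since $H_h\le M+|H_h-P|$,
\[
\big|\{x:|H_h-P|(T_h(x))>\epsilon\}\big|=\int_{|H_h-P|>\epsilon}H_h\,d\xi\le\Big(\frac M{\epsilon^2}+\frac1\epsilon\Big)\|H_h-P\|_2^2 .
\]
Together with \eqref{eq:ta} and \eqref{eq:N}, this shows that the set
\[
\{(x,h):|g_h(x)-P(T_h(x))|>2\epsilon\}
\]
has finite measure for $dx\,dh/h$. Apply Fubini's theorem with either endpoint of the chord held fixed, and let $\epsilon\to0$ through a sequence. For almost every $x$, the difference
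\[
\frac{|y-x|}{|T(y)-T(x)|}-P\Big(\frac{S(y)-S(x)}{y-x}\Big)
\]
has approximate limit $0$ as $y\to x$. Its second term has approximate limit $p(x)>0$, because $P$ is continuous at $T(x)$. Thus $|T(y)-T(x)|/|y-x|$ has approximate limit $1/p(x)$. Now (F1) proves (iii).

\subsection*{Interchanging the two sides of the parallelogram}

For (iv) we compare $T_h$ with $T$. The next lemma says that, on average, distant points are no more likely to have close values of $T_h$ than close values of $T$.

\begin{lemma}\label{lem:mono}
There are numbers $\mathcal N_t$, tending to $0$ as $t\to0$, such that for all $0<r<1$ and $\delta,t>0$,
\[
\int_0^1\Lambda(h/t)\,\Far(T_h;r,\delta/h)\,\frac{dh}h\le\int_0^\infty\Far(T;r,s)\,\frac{ds}s+\mathcal N_t .
\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:mono}.

Fix $\theta>0$ and $K\ge1$. Put $\delta=\theta r^2$ and $t=Kr$, and let $r\to0$. We wish to insert the weight $\Lambda(h/t)$, with $h=\delta/s$, on the right side of the lemma. Since $\Far(T;r,s)\le m$ and $1-\Lambda(h/t)\le\theta r/(Ks)$, this costs at most
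\begin{equation}\label{eq:cost}
\int_0^{r/(2M)}\Far(T;r,s)\,\frac{ds}s+\frac{2Mm\theta}K .
\end{equation}
By \eqref{eq:kernel}, the first term is at most the integral of $g_h(x)\,dx\,dh/h$ over the set where $g_h(x)>2M$ and $|T(x+h)-T(x)|\le r/(2M)$. Lemma~\ref{lem:area} gives
\[
\int_{g_h>2M}g_h\,dx\le\int_{H_h>2M}H_h^2\,d\xi\le4\|H_h-P\|_2^2 .
\]
So the first term of \eqref{eq:cost} tends to $0$, by \eqref{eq:ta}, (ii) and dominated convergence.

By \eqref{eq:tc}, the weighted integrals of $\Near+\Far$ for $T_h$ and for $T$ differ by $o(1)$. The upper bound for distant pairs thus becomes a lower bound for close pairs:
\begin{equation}\label{eq:near}
\int_0^t\Lambda(h/t)\big(\Near(T;r,\delta/h)-\Near(T_h;r,\delta/h)\big)\frac{dh}h\le\frac{2Mm\theta}K+o(1).
\end{equation}

\subsection*{Identifying the second differences}

Put $Z_r(x,u,v)=r^{-2}|\Delta_{ru}\Delta_{rv}S(x)|$, with the value $\infty$ if one of the four points leaves $[0,1]$. For $u,z>0$ define
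\[
V_r(x,u,z)=\big|\{v\in[-1,1]:Z_r(x,u,v)\le z\}\big|,\qquad V(x,u,z)=\min\Big(2,\frac{2z\,p(x)}u\Big).
\]
Thus $V$ is the value that $V_r$ would take if $Z_r$ were equal to $u|v|/p(x)$.

In \eqref{eq:near}, substitute $h=ru$ and $y=x+rv$. With respect to $\Lambda(u/K)\,dx\,du\,dv$, the integrand for $T_h$ becomes $\Lambda_\theta(Z_r)$. The integrand for $T$ becomes $\Lambda_\theta\big(u(T(x+rv)-T(x))/r\big)$, which by (iii) tends boundedly in measure to $\Lambda_\theta(uv/p(x))$. Since $\Lambda_\theta(w)=\theta^{-2}\int_0^\theta\mathbf 1_{|w|\le z}\,dz$, we find
\begin{equation}\label{eq:V}
\limsup_{r\to0}\int_0^K\!\!\int_0^1\!\!\int_0^\theta\Lambda(u/K)\,(V-V_r)\,dz\,dx\,du\le\frac{2Mm\theta^3}K .
\end{equation}

Next we show that $V_r$ cannot exceed $V$ in the limit. The condition $Z_r\le z$ says that $T_h(x+rv)$ lies within $zr/u$ of $T_h(x)$. Hence $V_r$ is at most $2z/u$ times the average of $H_h$ over the interval with center $T_h(x)$ and radius $zr/u$.

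The average of $P$ over this interval tends to $p(x)$ in measure. The average of $H_h-P$ has $L^1(dx)$ norm at most $\|H_h\|_2\|H_h-P\|_2$. For $h=ru$, this bound tends to $0$ in measure on bounded sets of $u$, by \eqref{eq:ta}. Since also $V_r\le2$, we conclude that $(V_r-V)_+\to0$ in $L^1$ on bounded sets.

We may therefore replace $V-V_r$ by $|V-V_r|$ in \eqref{eq:V}. Letting $K\to\infty$ shows that $V_r\to V$ in $L^1$ on bounded sets. For each $0<b\le1$, rescaling now gives
\[
\big|\{|v|\le b:Z_r\le z\}\big|=b\,V_{br}(x,u/b,z/b^2)\longrightarrow\min\Big(2b,\frac{2z\,p(x)}u\Big)
\]
in the same sense.

Every sequence $r\to0$ has a subsequence along which, for almost every $(x,u)$, this convergence holds for all rational $b$ and almost every $z$. The joint distribution of $(|v|,Z_r)$, for $v$ uniform in $[-1,1]$, then converges to that of $(|v|,u|v|/p(x))$. Hence $Z_r-u|v|/p(x)\to0$ in measure. This proves (iv) and completes the proof of Theorem~\ref{thm:main}.

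To summarize, the bounds \eqref{eq:tb} and \eqref{eq:lower} have the same leading term. The upper bound alone gives injectivity. The difference of the two bounds gives the second derivative. Exchanging the sides of the parallelograms then transfers this information from $T$ to the finite differences of $S$.

\section{Results Stemming from the Main Theorem}

We first show that \eqref{eq:dini} is the exact threshold for the second derivative.

\begin{theorem}\label{thm:sharp}
Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\int_0^1\omega(\tau)\,d\tau/\tau=\infty$. There is a Lipschitz function $S$ on $[0,1]$, with gradient density $P=\mathbf 1_{[0,1]}$, such that
\[
e(\tau)\le C\big(\omega(\tau)+\tau^{1/5}\big)\qquad(0<\tau\le1),
\]
and such that $S'$ is approximately differentiable only on a null set.
\end{theorem}
\noindent The construction is in Appendix~\ref{app:sharp}.

If the gradient is H\"older continuous, the count of parallelograms can be made at a finite resolution. No rate of convergence is then needed.

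\begin{theorem}\label{thm:holder}
Let $S\in C^{1,\alpha}[0,1]$, where $0<\alpha\le1$, and suppose that $T=S'$ has a density $P\in L^2$. Put $b=\limsup_{\tau\to0}\|P_\tau-P\|_2^2$.
\begin{itemize}
\item[{\rm(a)}] If $b=0$, then $T$ is one-to-one on a set of full measure, and for every $\epsilon>0$,
\[
\lim_{r\to0}\frac1{\log(1/r)}\int_r^1\big|\{x:|g_h(x)-P(T(x))|>\epsilon\}\big|\,\frac{dh}h=0 .
\]
\item[{\rm(b)}] If $|T(x+h)-T(x)|/h\to\infty$ in measure as $h\to0$, then
\[
b\ge\frac\alpha{1+\alpha}\,\|P\|_2^2 .
\]
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:holder}.

The same count solves an extremal problem. By \eqref{eq:auto}, the quantity
\[
\mathcal E_r(S)=\int_0^\infty\!\int_{|k|>r/\tau}|\widehat{P_\tau}(k)|^2\,dk\,\frac{d\tau}\tau
\]
is the energy of the autocorrelation at lags larger than $r$, summed over all wavelengths.

\begin{proposition}\label{prop:convex}
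Let $S$ be Lipschitz on $[0,1]$ and have a gradient density. Let $S^*$ be a convex function on $[0,1]$ with the same gradient density. Then $\mathcal E_r(S)\ge\mathcal E_r(S^*)$ for every $0<r<1$.
\end{proposition}
\begin{proof}
By \eqref{eq:key}, Lemma~\ref{lem:area} and \eqref{eq:diag},
\[
\frac{\mathcal E_r(S)}{2\pi}=\int_r^1\|H_h\|_2^2\,\frac{dh}h\ge\int_0^\infty\Far(T;r,s)\,\frac{ds}s ,
\]
where $\|H_h\|_2=\infty$ if $H_h\notin L^2$. The derivative $T^*$ of $S^*$ is the increasing rearrangement of $T$, and it is strictly increasing. So each difference quotient of $S^*$ is one-to-one, with positive derivative almost everywhere, and equality holds for $S^*$.

Garsia and Rodemich \cite{Garsia} proved that $\iint_{|x-y|\le r}\Phi(|T(x)-T(y)|)\,dx\,dy$ does not increase under monotone rearrangement on $[0,1]$ when $\Phi$ is nondecreasing. With $\Phi=1/s-\Lambda_s$, this gives $\Near(T^*;r,s)\ge\Near(T;r,s)$. The sum $\Near+\Far$ depends only on the density, so $\Far(T^*;r,s)\le\Far(T;r,s)$.
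\end{proof}

Finally, the restriction to one dimension in Theorem~\ref{thm:main} is necessary.

\begin{proposition}\label{prop:2d}
Let $G\in C^{1,\alpha}(\R)$, where $0<\alpha\le1$, and let $S(x,y)=xy+G(y)$ on $[0,1]^2$. Then $S$ has a Riemann integrable gradient density $P$, and $e(\tau)=O(\tau^c)$ for some $c>0$.
\end{proposition}

Here $G'$ may be a Brownian path on $[0,1]$, which is nowhere approximately differentiable \cite{GH}.

\begin{proof}
The gradient $(y,x+G'(y))$ is one-to-one and preserves area. Thus $P(\xi)=\mathbf 1_{[0,1]}(\xi_1)\mathbf 1_{[0,1]}(\xi_2-G'(\xi_1))$. Put $D(t)=\int_0^1e^{itx}dx$ and substitute $y=\xi_1+\tau t$. Up to a unimodular factor, $F_\tau(\xi)$ equals
\[
\frac1{2\pi}\int D(t)\,\mathbf 1_{[0,1]}(\xi_1+\tau t)\,e^{i(G(\xi_1+\tau t)-G(\xi_1))/\tau}\,e^{-i\xi_2t}\,dt .
\]
Replacing the two middle factors by $\mathbf 1_{[0,1]}(\xi_1)e^{itG'(\xi_1)}$ gives exactly $P(\xi)$. The remainder $R$ is the Fourier transform in $t$ of a function $w(\xi_1,t)$ which, for $\tau\le1$ and $q=2,4$, satisfies
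\[
\|w(\cdot,t)\|_q\le\frac{C}{1+|t|}\,\min\big(1,\tau^\alpha(1+|t|)^2\big)^{1/q}.
\]
By the Hausdorff--Young and Minkowski inequalities,
\[
\|R\|_q\le C\Big(\int\|w(\cdot,t)\|_q^{q'}dt\Big)^{1/q'}=O(\tau^c),\qquad q'=\frac q{q-1}.
\]
The result follows from $|P_\tau-P|\le2P|R|+|R|^2$.
\end{proof}

\section{Significance of the result and concluding remarks}

The conjecture in \cite{GR} about arbitrary differentiable functions has different answers in its two readings. After binning, it holds for every such function, by the characteristic function argument recalled in the proof of Theorem~\ref{thm:circle}. Without binning, it fails. In one dimension, convergence at a rate \eqref{eq:dini} can occur only when almost every relevant frequency has exactly one stationary point and that point is nondegenerate.

\subsection{Advantages of the formulation}

The hypothesis of Theorem~\ref{thm:main} involves Fourier magnitudes only. The proof evaluates no oscillatory integral, which is why it applies to phases with no regularity. For applications, Theorem~\ref{thm:holder} shows that decreasing $\tau$ cannot replace binning when the gradient is rough. Proposition~\ref{prop:convex} shows that the classical monotone frequency sweep is exactly optimal for $\mathcal E_r$.

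\subsection{Possible Extensions}

Three questions remain open. We do not know whether \eqref{eq:dini} forces the gradient to be essentially one-to-one when $d\ge2$; it is one-to-one in Proposition~\ref{prop:2d}. We do not know whether the total variation error alone suffices in Theorem~\ref{thm:main}. Finally, statement (iv) holds in measure, and we have not shown that $S$ agrees with a $C^2$ function outside a set of arbitrarily small measure.

\appendix

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
\begin{proof}
By Plancherel's theorem and \eqref{eq:key},
\[
2\pi\int_0^1\|P_\tau-P\|_2^2\,\frac{d\tau}\tau=\iint_{0<h\le|k|}|\widehat{H_h}(k)-\widehat P(k)|^2\,dk\,\frac{dh}h ,
\]
and the left side is finite. The region $|k|<h\le1$ has measure $2$ for $dk\,dh/h$, and the integrand is at most $4$. This gives the first bound in \eqref{eq:ta}.

The region $1<h\le|k|$, where $H_h=0$, gives $\int|\widehat P(k)|^2\log_+|k|\,dk<\infty$. The second bound in \eqref{eq:ta} follows, because $\int_0^1(1-\widehat\Lambda(sk))\,ds/s\le C+\log_+|k|$.

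For $0<t\le1$, define
\[
\beta_t(\tau)=\frac1{2\pi}\int\Lambda(\tau k/t)\big(|\widehat{P_\tau}(k)|^2-|\widehat P(k)|^2\big)\,dk=\langle P_\tau-P,(P_\tau+P)*\Phi\rangle .
\]
Here $\Phi$ is the Fej\'er probability density with transform $\Lambda(\tau k/t)$. The first expression gives $|\beta_t(\tau)|\le t/\tau$. The second gives $|\beta_t(\tau)|\le(1+2M)e(\tau)$. By dominated convergence, $\int_0^\infty|\beta_t|\,d\tau/\tau$ is bounded for $t\le1$ and tends to $0$ as $t\to0$.

By \eqref{eq:key}, the integral in \eqref{eq:tc} equals $\int_0^\infty\widehat\Lambda(\delta/\tau)\beta_t(\tau)\,d\tau/\tau$. Fubini's theorem applies because $\iint\Lambda(h/t)\widehat\Lambda(\delta k/h)\,dk\,dh/h$ is finite. This proves \eqref{eq:tc}.

Finally, put $W(h)=\Lambda(h)-\Lambda(h/r)$. Then $0\le W\le1$ and $\int_0^1W\,dh/h<\infty$. The same substitution, now justified by \eqref{eq:ta}, gives
\[
\int_0^1W(h)\big(\|H_h\|_2^2-m\big)\frac{dh}h=\int_0^\infty(\beta_1-\beta_r)\,\frac{d\tau}\tau\le C .
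\]
The function $|W-\mathbf 1_{[r,1]}|$ is at most $1$, and its integral against $dh/h$ is at most $2$. Also $\|H_h\|_2^2\le2m+2\|H_h-P\|_2^2$. So replacing $W$ by $\mathbf 1_{[r,1]}$ changes the left side by a bounded amount. This proves \eqref{eq:tb}.
\end{proof}

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
\begin{proof}
Let $Q(h,h')=\int\Lambda_\delta(\Delta_h\Delta_{h'}S(x))\,dx$, where the integral runs over those $x$ for which all four points lie in $[0,1]$. The function $Q$ is symmetric and is even in each variable. The left side of the lemma equals
\[
\int_{h>0}\int_{|h'|>r}\Lambda(h/t)\,Q(h,h')\,dh'\,dh=\int_{h'>r}\int_{h\in\R}\Lambda(h/t)\,Q(h,h')\,dh\,dh' .
\]
With $y=x+h$, this is
\begin{equation}\label{eq:swap}
\int_r^1\iint\Lambda\Big(\frac{y-x}t\Big)\Lambda_{\delta/h'}\big(T_{h'}(y)-T_{h'}(x)\big)\,dx\,dy\,\frac{dh'}{h'} .
\end{equation}

Fix $h'$ with $H_{h'}\in L^2$. Let $J_a=[a,a+t]$, and let $H^a$ be the image under $T_{h'}$ of Lebesgue measure on $J_a\cap[0,1-h']$. We have $\Lambda((y-x)/t)=t^{-1}\int\mathbf 1_{J_a}(x)\mathbf 1_{J_a}(y)\,da$. The inner double integral in \eqref{eq:swap} is therefore
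\[
\frac1t\int\langle H^a,H^a*\Lambda_{\delta/h'}\rangle\,da\le\frac1t\int\|H^a\|_2^2\,da
=\int\sum_{y:\,T_{h'}(y)=T_{h'}(x)}\Lambda\Big(\frac{y-x}t\Big)g_{h'}(y)\,dx ,
\]
where the last step uses Lemma~\ref{lem:area}.

After integration in $h'$, the terms with $y=x$ give \eqref{eq:diag}. The other terms give at most
\[
\mathcal N_t:=\int_0^1\!\int\sum_{y\ne x:\,T_h(y)=T_h(x)}\Lambda\Big(\frac{y-x}t\Big)g_h(y)\,dx\,\frac{dh}h .
\]
Without the factor $\Lambda$, this is the finite quantity $\mathcal N$ of \eqref{eq:N}. Hence $\mathcal N_t\to0$ by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
\emph{The construction.} For $j\ge1$, put $\epsilon_j=2^{-j}\lfloor2^j\omega(4^{-2j-1})\rfloor$. Since $\omega$ is monotone, $\sum\epsilon_j=\infty$. Starting at $0$, place arcs $J_j$ of lengths $\epsilon_j$ end to end around $[0,1)$. Then $J_j$ is a union of dyadic intervals of length $2^{-j}$, and each point lies in infinitely many of the arcs. We ignore dyadic rationals throughout.

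Let $\rho_j$ reflect each dyadic interval of length $2^{-j}$ in $J_j$ about its midpoint, and fix all other points. Put $T^{(0)}(x)=x$ and $T^{(j)}=\rho_j\circ T^{(j-1)}$. On the dyadic interval $I_j(x)$ of length $2^{-j}$ containing $x$, the map $T^{(j)}$ is affine, with slope $\sigma_j(x)=\pm1$.

The maps $T^{(j)}$ converge uniformly to a map $T$ that preserves Lebesgue measure and permutes the dyadic intervals of each length. Let $S^{(j)}$ and $S$ be the primitives of $T^{(j)}$ and $T$ that vanish at $0$.

\emph{No second derivative.} The mean of $T$ on the right half of $I_j(x)$, minus its mean on the left half, is $\sigma_j(x)2^{-j-1}$. Also $|T-T(x)|\le2^{-j}$ on $I_j(x)$. If $T$ had an approximate derivative at $x$, bounded convergence would force $\sigma_j(x)$ to converge to it. But $\sigma_j(x)=-\sigma_{j-1}(x)$ whenever $T(x)\in J_j$, and this happens infinitely often.

\emph{One reflection.} Let $q_+(x)=x^2/2$ and $q_-(x)=x-x^2/2$. These agree at $0$ and at $1$. Define
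\[
G_\mu^\pm(\eta)=\sqrt{\frac\mu{2\pi}}\int_0^1e^{i\mu(q_\pm(x)-\eta x)}\,dx,\qquad s=\mathrm{dist}(\eta,\{0,1\}).
\]
For $\mu\ge1$, call $\mathbf 1_{[0,1]}(\eta)$ times the corresponding integral over $\R$ the main term. It has modulus $\mathbf 1_{[0,1]}(\eta)$. The remainders $r^\pm_\mu$ satisfy
\begin{equation}\label{eq:fresnel}
|r_\mu^\pm|\le\frac C{1+\sqrt\mu\,s},\qquad|r_\mu^+-r_\mu^-|\le\frac C{(1+\sqrt\mu\,s)(1+s)} .
\end{equation}
The first inequality is the usual bound for the tail of a Fresnel integral. For the second we may assume $s\ge1$. Integrate by parts once. The boundary terms for the two signs have the same phases, so they differ by $O(\mu^{-1/2}s^{-2})$. The remaining integrals obey the same bound.

For $\mu\le1$, the function $e^{i\mu q_+}-e^{i\mu q_-}$ vanishes at both endpoints and has $C^2$ norm $O(\mu)$. Two integrations by parts give
\begin{equation}\label{eq:small}
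|G_\mu^+(\eta)-G_\mu^-(\eta)|\le C\mu^{3/2}(1+\mu|\eta|)^{-2}.
\end{equation}

\emph{Summation.} Let $4^{-n-1}<\tau\le4^{-n}$, and let $F^{(j)}_\tau$ be the transform \eqref{eq:F} for $S^{(j)}$. A reflection preserves the integral of the gradient over the affected interval, so $S^{(j)}=S^{(j-1)}$ outside the affected intervals. Hence $F_\tau^{(j)}-F_\tau^{(j-1)}$ is a sum, over the $2^j\epsilon_j$ dyadic intervals $[a,a+2^{-j}]$ of $J_j$, of unimodular multiples of
\[
(G_\mu^+-G_\mu^-)\big(2^j(\xi-a)\big),\qquad\mu=4^{-j}/\tau .
\]

The main terms for $0\le j\le n$ telescope to the stationary phase term of $S^{(n)}$, whose modulus is $\mathbf 1_{[0,1]}$. Thus $F_\tau$ equals this term plus $R=\sum_{j\ge0}R_j$, where $R_j$ is the rest of the $j$th contribution. Summing \eqref{eq:fresnel} over $a$ when $1\le j\le n$, and \eqref{eq:small} when $j>n$, gives
\[
\|R_j\|_\infty\le C,\qquad\|R_j\|_1\le C\epsilon_j(1+|n-j|)\,2^{-|n-j|}\qquad(j\ge1).
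\]
The initial remainder $R_0=r^+_{1/\tau}$ is bounded by \eqref{eq:fresnel}.

We have $\epsilon_j\le\omega(\tau)$ for $j\ge n/2$, and $\epsilon_j\le1$ always. Using $\|R_j\|_q\le C\|R_j\|_1^{1/q}$ for $j\ge1$, we obtain
\[
\|R\|_{L^1[0,1]}+\|R\|_2^2+\|R\|_4^4\le C\big(\omega(\tau)+(1+n)2^{-n/2}\big)\le C\big(\omega(\tau)+\tau^{1/5}\big).
\]
The theorem follows from $|P_\tau-P|\le2|R|\mathbf 1_{[0,1]}+|R|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}
\begin{proof}
We may assume $b<\infty$. We keep the notation $m=\|P\|_2^2$ and $p=P\circ T$. Let $\delta\to0$ and put $L=\log(1/\delta)$. Let $\chi_s$ be the uniform density on $[-s/2,s/2]$, so that $\Lambda_s=\chi_s*\chi_s$. With $s=\delta/h$, define
\[
A_h(x)=\int\Lambda_s\big(T_h(x)-T_h(y)\big)\,dy,\qquad E(h)=\int A_h\,dx=\|H_h*\chi_s\|_2^2 .
\]

\emph{The total count.} By \eqref{eq:auto}, $P_\tau\to P$ weakly, so $\limsup\|P_\tau\|_2^2=m+b$. We also have $\|P_\tau\|_2^2\le1/\tau$ and $\widehat\Lambda(y)\le\min(1,4/y^2)$. Hence \eqref{eq:key} gives
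\begin{equation}\label{eq:total}
\int_0^1E(h)\,\frac{dh}h=\int_0^\infty\widehat\Lambda(\delta/\tau)\,\|P_\tau\|_2^2\,\frac{d\tau}\tau\le(m+b)L+o(L).
\end{equation}

Call $\delta L\le h\le1/L$ the middle range. It has logarithmic length $L-o(L)$, and on it $h$ and $s$ tend to $0$ uniformly. So $H_h*\chi_s\to P$ weakly there, and lower semicontinuity of the norm gives
\begin{equation}\label{eq:lsc}
E(h)\ge m-o(1)\qquad\mbox{in the middle range.}
\end{equation}
The same bound holds if a set of points of measure $o(1)$ is deleted before $H_h$ is formed.

\emph{The nearly degenerate count.} Fix $0<\gamma<\alpha/(1+\alpha)$. Put $r=\delta^\gamma$ and $\ell=\delta/r$, so that $\ell^\alpha=o(r)$. Let $\tilde g_h(x)=g_h(x)$ if $\ell\le x\le1-h-\ell$ and $|T(x+h)-T(x)|\ge r$. Let $\tilde g_h(x)=0$ otherwise.

Suppose $\tilde g_h(x)>0$. For $|y-x|\le\ell$, the H\"older condition gives
\[
|T_h(y)-T_h(x)|\le(1+o(1))\,|y-x|/g_h(x).
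\]
Moreover $s\,g_h(x)\le\ell$. Integrating over these $y$ yields, uniformly in $x$ and $h$,
\begin{equation}\label{eq:Ag}
A_h(x)\ge(1-o(1))\,\tilde g_h(x).
\end{equation}

Let $I_1,I_2$ be compact subintervals of $(0,1)$, and let $P_1,P_2$ be the densities of their images under $T$. The kernel $\int_r^1\Lambda_\sigma(t)\,d\sigma/\sigma$ is at most $\min(1/r,1/(2|t|))$. The pairs $(x,y)$ with $|x-y|\le r$ or $|T(x)-T(y)|<r$ have measure at most $2r+2rm$. Integrating over the remaining pairs in $I_1\times I_2$, we get
\begin{equation}\label{eq:pairs}
\iint\frac{dx\,dy}{2|T(x)-T(y)|}\ge\int_r^1\langle P_1,P_2*\Lambda_\sigma\rangle\,\frac{d\sigma}\sigma-2-2m=\gamma\langle P_1,P_2\rangle L-o(L).
\end{equation}
Taking $I_1=I_2$ and letting this interval exhaust $(0,1)$ gives
\begin{equation}\label{eq:gsum}
\int_r^1\!\int\tilde g_h\,dx\,\frac{dh}h\ge\gamma mL-o(L).
\end{equation}

\emph{Proof of} (b). Fix $\epsilon>0$ and let $B_h=\{x:g_h(x)>\epsilon\}$. By hypothesis $|B_h|\to0$. In the double integral $E(h)$, separate the pairs with both points outside $B_h$ from the pairs with $x\in B_h$.

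The first class contributes at least $mL-o(L)$ to \eqref{eq:total}, by the remark after \eqref{eq:lsc}. The second contributes at least $(\gamma m-\epsilon)L-o(L)$, by \eqref{eq:Ag} and \eqref{eq:gsum}. Hence $b\ge\gamma m-\epsilon$. Let $\epsilon\to0$ and $\gamma\to\alpha/(1+\alpha)$.

\emph{Proof of} (a). If $b=0$, then \eqref{eq:total} and \eqref{eq:lsc} show that the values of $h$ outside the middle range contribute $o(L)$ to \eqref{eq:total}. When $I_1$ and $I_2$ are disjoint, the pairs in \eqref{eq:pairs} involve only such values. So $\langle P_1,P_2\rangle=0$, by \eqref{eq:Ag}. Injectivity follows as in Theorem~\ref{thm:main}.

Let $\varphi$ be continuous with compact support. In the middle range, weak convergence gives
\[
\|H_h*\chi_s-\varphi\|_2^2=E(h)-m+\|P-\varphi\|_2^2+o(1).
\]
Write $A_h=\big((H_h*\chi_s-\varphi)*\chi_s+\varphi*\chi_s\big)\circ T_h$. The Cauchy--Schwarz inequality then gives
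\[
\int|A_h-p|\,dx\le E(h)^{1/2}\,\|H_h*\chi_s-\varphi\|_2+m^{1/2}\|P-\varphi\|_2+o(1).
\]
By \eqref{eq:total}, the integral of the right side over the middle range is at most $2m^{1/2}\|P-\varphi\|_2L+o(L)$. The function $\varphi$ is arbitrary, and the range $h>1/L$ contributes $o(L)$. Therefore
\[
\int_r^1\!\int|A_h-p|\,dx\,\frac{dh}h=o(L).
\]

By \eqref{eq:Ag}, the corresponding integral of $(\tilde g_h-p)_+$ is $o(L)$. Since $\int p\,dx=m$ and $\log(1/r)=\gamma L$, inequality \eqref{eq:gsum} shows that the integral of $|\tilde g_h-p|$ is also $o(L)$. Finally, $p>0$ almost everywhere, and $\tilde g_h=0$ wherever $\tilde g_h\ne g_h$. This proves the stated limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Blachman} {\sc N.~M. Blachman and G.~A. McAlpine}, {\em The spectrum of a high-index FM waveform: Woodward's theorem revisited}, IEEE Trans. Commun. Technol., 17 (1969), pp.~201--208.

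\bibitem{CT} {\sc A. Chang and X. Tolsa}, {\em Analytic capacity and projections}, J. Eur. Math. Soc., 22 (2020), pp.~4121--4159.

\bibitem{Dalal} {\sc N. Dalal and B. Triggs}, {\em Histograms of oriented gradients for human detection}, in Proc. IEEE CVPR, 2005, pp.~886--893.

\bibitem{ET} {\sc P. Erd\H{o}s and P. Tur\'an}, {\em On a problem of Sidon in additive number theory, and on some related problems}, J. London Math. Soc., 16 (1941), pp.~212--215.

\bibitem{Federer} {\sc H. Federer}, {\em Geometric Measure Theory}, Springer, New York, 1969.

\bibitem{Fowle} {\sc E.~N. Fowle}, {\em The design of FM pulse compression signals}, IEEE Trans. Inform. Theory, 10 (1964), pp.~61--67.

\bibitem{Garsia} {\sc A.~M. Garsia and E. Rodemich}, {\em Monotonicity of certain functionals under rearrangement}, Ann. Inst. Fourier, 24 (1974), pp.~67--116.

\bibitem{GH} {\sc D. Geman and J. Horowitz}, {\em Occupation densities}, Ann. Probab., 8 (1980), pp.~1--67.

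\bibitem{Gluck} {\sc D. Gluck}, {\em A note on permutation polynomials and finite geometries}, Discrete Math., 80 (1990), pp.~97--100.

\bibitem{GR} {\sc K.~S. Gurumoorthy and A. Rangarajan}, {\em Distance transform gradient density estimation using the stationary phase approximation}, arXiv:1104.3621.

\bibitem{GRC} {\sc K.~S. Gurumoorthy, A. Rangarajan, and J. Corring}, {\em Gradient density estimation in arbitrary finite dimensions using the method of stationary phase}, arXiv:1211.3038.

\bibitem{Hiramine} {\sc Y. Hiramine}, {\em A conjecture on affine planes of prime order}, J. Combin. Theory Ser. A, 52 (1989), pp.~44--50.

\bibitem{LP} {\sc P.-L. Lions and T. Paul}, {\em Sur les mesures de Wigner}, Rev. Mat. Iberoamericana, 9 (1993), pp.~553--618.

\bibitem{MO} {\sc H. Martikainen and T. Orponen}, {\em Characterising the big pieces of Lipschitz graphs property using projections}, J. Eur. Math. Soc., 20 (2018), pp.~1055--1073.

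\bibitem{McF} {\sc R.~L. McFarland}, {\em A family of difference sets in non-cyclic groups}, J. Combin. Theory Ser. A, 15 (1973), pp.~1--10.

\bibitem{RS} {\sc L. R\'onyai and T. Sz\H{o}nyi}, {\em Planar functions over finite fields}, Combinatorica, 9 (1989), pp.~315--320.

\bibitem{Woodward} {\sc P.~M. Woodward}, {\em The spectrum of random frequency modulation}, Memorandum 666, Telecommunications Research Establishment, Great Malvern, 1952.

\end{thebibliography}

\end{document}
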